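# A Short Convergence Proof for the Split Problem with Lipschitzian Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Rafiq, Kang, and Zhu proposed a shrinking projection algorithm for the split common fixed point problem of two Lipschitzian pseudocontractions in real Hilbert spaces. They showed that, if the problem has a solution and the step sizes obey explicit bounds, the iterates converge strongly to the solution nearest to a given point. We give a short, self-contained proof of their theorem. One inequality, obtained in two computations, controls both operator steps of the algorithm. The proof also covers Lipschitzian quasi-pseudocontractions and a somewhat larger range of step sizes.

## 1. Introduction

A convex feasibility problem asks for a common point of finitely many closed convex sets; see [1]. When two constraints lie in different spaces, it takes the following form. Throughout, $\mathbb H_1$ and $\mathbb H_2$ are real Hilbert spaces, and $A:\mathbb H_1\to\mathbb H_2$ is a bounded linear operator with adjoint $A^*$.

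**Problem 1** (split feasibility). Given nonempty closed convex sets $C\subset\mathbb H_1$ and $Q\subset\mathbb H_2$, find $x\in C$ with $Ax\in Q$.

This problem goes back to Censor and Elfving [2]. Byrne [3] solved it in finite dimensions by the iteration
$$x_{n+1}=\operatorname{proj}_C\big(x_n-\omega A^*(I-\operatorname{proj}_Q)Ax_n\big).\tag{1}$$
Censor and Segal [4] replaced the two sets by fixed point sets.

**Problem 2** (split common fixed point). Given $S:\mathbb H_1\to\mathbb H_1$ and $T:\mathbb H_2\to\mathbb H_2$, find a point of
$$\Gamma=\{x\in\operatorname{Fix}(S):Ax\in\operatorname{Fix}(T)\}.\tag{2}$$

Analogues of (1) were analyzed for directed operators in [4] and for demicontractive operators by Moudafi [5]. Yao, Rafiq, Kang, and Zhu [6] treated Lipschitzian pseudocontractions by combining Ishikawa's iteration [7] with the shrinking projection method of Takahashi, Takeuchi, and Kubota [8].

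The proof in [6] first estimates the Ishikawa step through repeated use of the identity for $\|tx+(1-t)y\|^2$, and then transfers the estimate through $A$. To identify the limit, it shows that $T((1-\sigma)I+\sigma T)$ has the same fixed points as $T$ and inherits its demiclosedness property.

The shortest route that we know through the existing literature has three stages.

- The Ishikawa operator is quasi-nonexpansive and has the same fixed points as the original operator; see [6] and, for quasi-pseudocontractions, [9, 10].
- Strong quasi-nonexpansiveness passes to Landweber-type operators and to compositions, and their fixed point sets can be identified; see Cegielski [11, Corollaries 9 and 10].
- The shrinking projection method converges for a continuous quasi-nonexpansive operator with a fixed point; see Bauschke, Chen, and Wang [12, Theorem 2.3].

This route avoids demiclosedness, but it still needs the Ishikawa estimate and a description of the fixed points of each auxiliary operator. Can the algorithm be analyzed directly in terms of $S$ and $T$?

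The purpose of this paper is to do so. Lemma 5 replaces the first two stages by a single inequality. Its remainder term is the residual of the *original* operator, so continuity suffices to identify the limit.

Several ingredients are borrowed. For $B=I$, the inequality of Lemma 5 is Ishikawa's estimate, which also underlies [6]. We derive it by using monotonicity at the intermediate point and completing a square, following the pattern of Korpelevich's extragradient argument [13]; see [14] for a related use of monotonicity for pseudocontractions. The Cauchy sequence argument in Section 3 is the one in [6, 12]. Our contribution is the short derivation of one estimate for both steps and the resulting removal of the intermediate lemmas. None of the cited results is used in the proof.

## 2. Definitions and Lemmas

Let $\mathbb H$ and $\mathbb K$ be real Hilbert spaces.

**Definition 3.** An operator $R:\mathbb K\to\mathbb K$ is *$L$-Lipschitzian*, where $L>0$, if $\|Rw-Rw'\|\le L\|w-w'\|$ for all $w,w'\in\mathbb K$.

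**Definition 4.** An operator $R:\mathbb K\to\mathbb K$ is *pseudocontractive* if $\langle Rw-Rw',w-w'\rangle\le\|w-w'\|^2$ for all $w,w'\in\mathbb K$. It is *quasi-pseudocontractive* if it has a fixed point and
$$\langle w-Rw,\,w-q\rangle\ge0\qquad\text{for all }w\in\mathbb K,\ q\in\operatorname{Fix}(R).\tag{3}$$

Taking $w'=q$ shows that a pseudocontraction with a fixed point satisfies (3).

We write $\operatorname{proj}_C(u)$ for the unique point of $C$ nearest to $u$, when there is one. If $C\subset\mathbb H$ is nonempty, closed, and convex, then $x=\operatorname{proj}_C(u)$ exists and satisfies $\langle u-x,z-x\rangle\le0$ for $z\in C$. Equivalently,
$$\|z-x\|^2\le\|z-u\|^2-\|x-u\|^2\qquad\text{for all }z\in C.\tag{4}$$

Finally, put $c(t)=t(1-2t-L^2t^2)$. Solving the quadratic shows that $c(t)>0$ for $0<t<1/(\sqrt{1+L^2}+1)$.

**Lemma 5.** *Let $B:\mathbb H\to\mathbb K$ be bounded and linear, and let $R:\mathbb K\to\mathbb K$ be $L$-Lipschitzian and quasi-pseudocontractive. Let $\lambda,t>0$ satisfy $\lambda\|B\|^2\le t$. For $x\in\mathbb H$, define*
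$$w=Bx,\qquad v=(1-t)w+tRw,\qquad x^+=x-\lambda B^*(w-Rv).$$
*Then, for every $p\in\mathbb H$ with $Bp\in\operatorname{Fix}(R)$,*
$$\|x^+-p\|^2\le\|x-p\|^2-\lambda c(t)\|Bx-RBx\|^2.\tag{5}$$

*Proof.* Set $q=Bp$, $a=w-Rw$, and $d=w-Rv$. Then $w-v=ta$ and $v-Rv=d-ta$. Applying (3) first at $w$ and then at $v$, we get
$$\langle d,w-q\rangle\ \ge\ \langle d-ta,w-q\rangle\ \ge\ \langle d-ta,w-v\rangle=t\langle d,a\rangle-t^2\|a\|^2.\tag{6}$$
Since $\lambda\|B^*d\|^2\le t\|d\|^2$ and $\|d-a\|=\|Rw-Rv\|\le Lt\|a\|$, it follows that
$$\begin{aligned}
\|x^+-p\|^2-\|x-p\|^2&=\lambda^2\|B^*d\|^2-2\lambda\langle d,w-q\rangle\\
&\le\lambda t\big(\|d\|^2-2\langle d,a\rangle+2t\|a\|^2\big)\\
&=\lambda t\big(\|d-a\|^2-(1-2t)\|a\|^2\big)\\
&\le-\lambda c(t)\|a\|^2.\qquad\square
\end{aligned}\tag{7}$$

## 3. Main Results

We now return to Problem 2 and to the iteration of [6, Algorithm 8].

**Algorithm 6.** Fix positive constants $\omega,\tau,\sigma,\varrho,\varsigma$ and a point $u\in\mathbb H_1$. Start from $C_1=\mathbb H_1$ and $x_1=u$, and for $n\ge1$ set
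$$\begin{aligned}
z_n&=x_n+\omega A^*\big[(1-\tau)I+\tau T((1-\sigma)I+\sigma T)-I\big]Ax_n,\\
y_n&=(1-\varrho)z_n+\varrho S\big[(1-\varsigma)z_n+\varsigma Sz_n\big],\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=\operatorname{proj}_{C_{n+1}}(u).
\end{aligned}\tag{8}$$

**Theorem 7.** *Let $S$ and $T$ be $L$-Lipschitzian pseudocontractions or, more generally, $L$-Lipschitzian quasi-pseudocontractions. Suppose that $\Gamma\ne\emptyset$ and that the positive constants in Algorithm 6 satisfy*
$$\omega\tau\|A\|^2\le\sigma<\frac1{\sqrt{1+L^2}+1},\qquad\varrho\le\varsigma<\frac1{\sqrt{1+L^2}+1}.\tag{9}$$
*Then Algorithm 6 is well defined, $\operatorname{proj}_\Gamma(u)$ exists, and $\{x_n\}$, $\{y_n\}$, and $\{z_n\}$ converge strongly to it.*

Theorem 9 of [6] assumes $\omega<1/\|A\|^2$, $\tau\le\sigma$, and $\varrho<\varsigma$, with the same upper bound on $\sigma$ and $\varsigma$. These conditions imply (9), so Theorem 7 contains that result in full.

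*Proof.* We establish three claims in turn:

(i) each $C_n$ is closed and convex and contains $\Gamma$;

(ii) $\{x_n\}$ and $\{y_n\}$ converge strongly to a common point $x^*$;

(iii) $z_n\to x^*$ and $x^*=\operatorname{proj}_\Gamma(u)$.

*Proof of (i).* The step from $x_n$ to $z_n$ is that of Lemma 5 with $(B,R,\lambda,t)=(A,T,\omega\tau,\sigma)$. The step from $z_n$ to $y_n$ is that of Lemma 5 with $(B,R,\lambda,t)=(I,S,\varrho,\varsigma)$. Put $\alpha=\omega\tau c(\sigma)>0$ and $\beta=\varrho c(\varsigma)>0$. Whenever $x_n$ is defined, we therefore have
$$\|z_n-p\|^2\le\|x_n-p\|^2-\alpha\|Ax_n-TAx_n\|^2\qquad\text{if }Ap\in\operatorname{Fix}(T),\tag{10}$$
$$\|y_n-p\|^2\le\|z_n-p\|^2-\beta\|z_n-Sz_n\|^2\qquad\text{if }p\in\operatorname{Fix}(S).\tag{11}$$
Hence every $p\in\Gamma$ lies in the set
$$\{z:\|y_n-z\|\le\|x_n-z\|\}=\{z:2\langle x_n-y_n,z\rangle\le\|x_n\|^2-\|y_n\|^2\},$$
which is closed and convex. Claim (i) follows by induction, and so the algorithm is well defined.

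*Proof of (ii).* By (4),
$$\|z-x_n\|^2\le\|z-u\|^2-\|x_n-u\|^2\qquad\text{for all }z\in C_n.\tag{12}$$
Taking $z\in\Gamma$ shows that $\{\|x_n-u\|\}$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that this sequence is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Let $x^*$ be its limit. The sets $C_n$ are closed and nested, so $x^*$ belongs to all of them. In particular, $x^*\in C_{n+1}$ gives $\|y_n-x^*\|\le\|x_n-x^*\|\to0$.

*Proof of (iii).* Fix $p\in\Gamma$. Adding (10) and (11) and using (ii), we obtain
$$\alpha\|Ax_n-TAx_n\|^2+\beta\|z_n-Sz_n\|^2\le\|x_n-p\|^2-\|y_n-p\|^2\longrightarrow0.\tag{13}$$
Since $A$ and $T$ are continuous, $Ax^*\in\operatorname{Fix}(T)$. Thus (10) applies with $x^*$ in place of $p$ and gives $z_n\to x^*$. Now (13) and the continuity of $S$ yield $Sx^*=x^*$, so $x^*\in\Gamma$.

Finally, letting $n\to\infty$ in (12) gives
$$\|z-x^*\|^2+\|x^*-u\|^2\le\|z-u\|^2\qquad\text{for all }z\in\Gamma.$$
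Therefore $x^*$ is the unique point of $\Gamma$ nearest to $u$. $\square$

**Remark 8.** For $L>1$, the upper bound on $\varsigma$ in (9) cannot be increased. Let $\mathbb H_1=\mathbb H_2$ be the complex plane, regarded as a real Hilbert space. Take $A=T=I$ and $Sx=(1+is)x$, where $s=\sqrt{L^2-1}$. The operator $S$ is linear and $L$-Lipschitzian, and $\langle Sx,x\rangle=\|x\|^2$, so it is pseudocontractive. Here $\Gamma=\{0\}$, $z_n=x_n$, and $y_n=\mu x_n$ with
$$\mu=1-\varrho\varsigma s^2+i\varrho s(1+\varsigma).$$
When $\varrho=\varsigma$, we have $|\mu|^2=1+\varsigma^2s^2(L^2\varsigma^2+2\varsigma-1)$. Hence, if $\varsigma>1/(\sqrt{1+L^2}+1)$ and $\varrho$ is sufficiently close to $\varsigma$, then $|\mu|>1$. For $u\neq0$, the closed set $C_2$ then excludes $0$, so the algorithm cannot converge to the solution.

## References

[1] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

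[2] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[3] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[4] Y. Censor and A. Segal, "The split common fixed point problem for directed operators," *Journal of Convex Analysis*, vol. 16, pp. 587–600, 2009.

[5] A. Moudafi, "The split common fixed-point problem for demicontractive mappings," *Inverse Problems*, vol. 26, Article ID 055007, 2010.

[6] Z. Yao, A. Rafiq, S. M. Kang, and L.-J. Zhu, "Iterative algorithms for the split problem and its convergence analysis," *Abstract and Applied Analysis*, vol. 2014, Article ID 897370, 2014.

[7] S. Ishikawa, "Fixed points by a new iteration method," *Proceedings of the American Mathematical Society*, vol. 44, pp. 147–150, 1974.

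[8] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[9] Y. Yao, Y.-C. Liou, and J.-C. Yao, "Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction," *Fixed Point Theory and Applications*, 2015, doi:10.1186/s13663-015-0376-4.

[10] S.-S. Chang, L. Wang, and L.-J. Qin, "Split equality fixed point problem for quasi-pseudo-contractive mappings with applications," *Fixed Point Theory and Applications*, vol. 2015, article 208, 2015.

[11] A. Cegielski, "Landweber-type operator and its properties," arXiv:1411.1904, 2014.

[12] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," arXiv:1211.1639, 2012.

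[13] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[14] Y. Yao, Y.-C. Liou, and G. Marino, "A hybrid algorithm for pseudo-contractive mappings," *Nonlinear Analysis: Theory, Methods & Applications*, vol. 71, pp. 4997–5002, 2009.
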